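# Stronger is smaller: the size of formulations LP-equivalent to the node cut set model for the 3-club problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 3-club of a graph is a set of nodes whose induced subgraph has diameter at most three. Almeida and Carvalho showed that the LP relaxation of the node cut set formulation for 3-clubs is the projection of a system with $O(n^4)$ inequalities, where $n$ is the number of nodes. We ask how far this size can be reduced. For every $\varepsilon>0$ and all large $n$, we construct a graph on which every linear system with exactly that projection has at least $n^{7/2-\varepsilon}$ inequalities. More precisely, the worst-case minimum is $n^{2+o(1)}\beta(n)$, where $\beta(n)$ is the largest extension complexity of the stable set polytope of a bipartite graph with at most $n$ nodes. In contrast, we give a formulation with $O(n^3)$ variables and constraints that dominates the node cut set formulation on every graph. In the worst case, a stronger relaxation is therefore polynomially smaller than any equivalent one. We also show that a quadratic-size recursive formulation, reported to be LP-equivalent to the node cut set formulation, is not.

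## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes. A $k$-club is a set of nodes in which any two members are joined, inside the set, by a chain with at most $k$ edges. Such sets are used to model cohesive groups in social and biological networks. Finding a largest one is NP-hard (Bourjolly, Laporte, & Pesant, 2002).

For $k=3$, the node cut set formulation [F_S] of Almeida and Carvalho (2012) is a natural benchmark for the strength of LP relaxations. Salemi and Buchanan (2020) developed cut-like formulations for every $k$ and found them very effective in practice. Formulation [F_S] may have exponentially many constraints. Almeida and Carvalho (2014) proved that it is LP-equivalent to an enhanced chain formulation [F_EC] of size $O(n^4)$. They reported the same property for an enhanced recursive formulation [F_ER] of size $O(n^2)$.

Here we consider all possible LP-equivalent formulations at once. We prove that, in the worst case, they need $n^{7/2-o(1)}$ inequalities, although $O(n^3)$ inequalities suffice for a relaxation that is at least as strong.

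Section 2 fixes the notation, Section 3 states the results and relates them to earlier work, and Section 4 recalls the formulations. The cubic formulation is given in Section 5. Sections 6 and 7 contain the size bounds, and Section 8 concludes. Appendix A gives an eight-node example concerning [F_ER].

## 2. Definitions, terminology, and notation

The neighbourhood of a node $v$ is $N_v$, and $x(S)=\sum_{v\in S}x_v$. We compare formulations through the projections of their LP relaxations onto the node variables $x$. Two formulations are *LP-equivalent* if these projections coincide. One *dominates* the other if its projection is contained in that of the other.

The *size* of a linear system is its number of inequalities, including bounds on variables. Equations, additional variables and arbitrary real coefficients are allowed at no cost. The *extension complexity* $\mathrm{xc}(R)$ of a polytope $R$ is the least size of a system whose projection is $R$.

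The nonnegative rank $\mathrm{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. We use the theorem of Yannakakis (1991) in the following form. Let $M$ list the slacks of finitely many valid inequalities for $R$ at finitely many points of $R$.

- (Y1) $\mathrm{rk}_+(M)\le \mathrm{xc}(R)+1$.
- (Y2) If the inequalities describe $R$ and the points include all its vertices, then $\mathrm{xc}(R)\le \mathrm{rk}_+(M)$.

For a bipartite graph $H$, the convex hull $\mathrm{STAB}(H)$ of the incidence vectors of stable sets is described by $0\le y\le1$ and the inequalities $y_p+y_q\le1$ for the edges $(p,q)$. For a stable set $Z$ and an edge $e$, put
$$M_H(Z,e)=1-|Z\cap e|\in\{0,1\}.$$
By (Y1) and (Y2),
$$\mathrm{rk}_+(M_H)-1\le \mathrm{xc}(\mathrm{STAB}(H))\le \mathrm{rk}_+(M_H)+2|V(H)|. \tag{1}$$

Let $R(G)$ be the feasible set of the LP relaxation of [F_S]. We define
$$\sigma(n)=\max\{\mathrm{xc}(R(G)) : G\text{ has }n\text{ nodes}\},$$
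$$\beta(n)=\max\{\mathrm{xc}(\mathrm{STAB}(H)) : H\text{ is bipartite with at most }n\text{ nodes}\}.$$

## 3. Motivation and overview

Formulation [F_EC] contains a separate flow problem for each pair of nodes. All these problems live in one graph and use the same $n$ capacities, so one may hope to share variables among pairs. The outcome depends on whether domination or equivalence is required.

For domination, all pairs with a common end node can share their edge variables. This gives size $O(n^3)$ (Proposition 1).

For equivalence, sharing saves essentially nothing in the worst case. For every $\varepsilon>0$ and all large $n$, Propositions 2 and 5 give
$$n^{2-\varepsilon}\beta(n)\;\le\;\sigma(n)\;\le\;\binom n2(\beta(n)+1)+2n. \tag{2}$$
Here $\beta(n)$ plays the role of the cost of a single pair.

Aprile, Faenza, Fiorini, Huynh, and Macchia (2017) proved that $\beta(n)=\Omega(n\log n)$ and $\beta(n)=O(n^2/\log n)$. These are the best published bounds known to us. Their lower bound is too weak to separate equivalence from domination through (2). We therefore prove $\beta(n)=\Omega(n^{3/2}/\log^2 n)$ in Section 7, which yields $\sigma(n)\ge n^{7/2-\varepsilon}$.

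We know of no published superquadratic lower bound on $\sigma(n)$. The closest result in spirit is the near-cubic bound of Pelleriti and Pokutta (2026) for the spanning tree polytope, whose standard compact formulation also repeats a flow problem many times. The lower bound in (2) cannot be deduced from a general additivity principle, since extension complexity is not additive even for Cartesian products (see Liu, 2026, who credits the first counterexample to Shitov).

Several ingredients are borrowed. The upper bound in (2) uses the dualization of Martin (1991). The lower bound uses the polynomial designs of Nisan and Wigderson (1994), the sunflower lemma of Erdős and Rado (1960), and the standard method of bounding the measure of rectangles. Section 7 uses the graph and the stable sets studied by Aprile et al. (2017), with a dimension count in place of their covering argument. There we choose test objects at random after the factorization is fixed, as Pelleriti and Pokutta (2026) also do.

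## 4. Review of the formulations

Let $\mathcal P^3$ be the set of pairs of nodes at distance greater than three, and $\mathcal N^3$ the set of pairs at distance two or three. For $\{i,j\}\in\mathcal N^3$, let
$$E_{ij}=\{(p,q)\in E : p\in N_i\setminus N_j,\ q\in N_j\setminus N_i\}.$$
Let $V_{ij}$ be the set of end nodes of these edges, and $A_{ij}=V_{ij}\cap N_i$. A *cut set* for $\{i,j\}$ is a set $S\subseteq V_{ij}$ that meets every edge of $E_{ij}$.

The polytope $R(G)$ is defined by $0\le x\le 1$ and
$$x_i+x_j\le1\qquad \{i,j\}\in\mathcal P^3, \tag{3}$$
$$x_i+x_j\le1+x(N_i\cap N_j)+x(S)\qquad \{i,j\}\in\mathcal N^3,\ S\text{ a cut set}. \tag{4}$$
Keeping only the minimal cut sets gives the same polytope. Its binary points are the incidence vectors of the 3-clubs, and [F_S] maximizes $x(V)$ over them.

Formulation [F_EC] has a variable $y^{ij}_{pq}\ge0$ for each $\{i,j\}\in\mathcal N^3$ and $(p,q)\in E_{ij}$. For each pair, the sum of its variables replaces $x(S)$ in (4), and those incident with a node $v$ sum to at most $x_v$. Formulation [F_ER] is recalled in Appendix A.

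## 5. A cubic formulation that dominates [F_S]

Fix a member $i$ of a 3-club. Each member $q$ at distance two from $i$ within the club can choose one parent $p$ adjacent to $i$. This choice serves every destination $j$ reached through $q$, so the variable that records it needs no index $j$. Parent variables are customary in tree models. To obtain domination, we combine them with variables that count each parent at most once for each pair.

Order the nodes, and write pairs with $i<j$. For every node $i$, every $q\notin N_i\cup\{i\}$ and every $p\in N_i\cap N_q$, introduce $z^i_{pq}\ge0$. For every $\{i,j\}\in\mathcal N^3$ and $p\in A_{ij}$, introduce $w^{ij}_p\ge0$. The *tree formulation* [F_T] maximizes $x(V)$ over binary $x$, subject to (3) and
$$\sum_{p\in N_i\cap N_q}z^i_{pq}\le x_q\qquad i\in V,\ q\notin N_i\cup\{i\}, \tag{5}$$
$$w^{ij}_p\le x_p,\qquad w^{ij}_p\le\sum_{q:(p,q)\in E_{ij}}z^i_{pq}\qquad \{i,j\}\in\mathcal N^3,\ p\in A_{ij}, \tag{6}$$
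$$x_i+x_j\le1+x(N_i\cap N_j)+\sum_{p\in A_{ij}}w^{ij}_p\qquad \{i,j\}\in\mathcal N^3. \tag{7}$$

**Proposition 1.** *[F_T] is a valid formulation for the 3-club problem. It has $O(n^2+n|E|)$ variables and constraints, and it dominates [F_S] and [F_EC].*

**Proof.** Each $z$ or $w$ variable is indexed by a node and an oriented edge, which gives the count.

Let $x$ be the incidence vector of a 3-club $C$. For every $i$, and every $q\in C\setminus(N_i\cup\{i\})$ with a neighbour in $C\cap N_i$, choose one such neighbour $p$ and set $z^i_{pq}=1$.

Suppose that $i,j\in C$ are nonadjacent and have no common neighbour in $C$. Then $C$ contains a chain $(i,p',q,j)$, and $q\notin N_i$. The parent $p$ chosen for $q$ lies in $C\cap N_i$, so $p\notin N_j$. Hence $(p,q)\in E_{ij}$, and we set $w^{ij}_p=1$. With all remaining $z$ and $w$ variables equal to zero, (3) and (5)–(7) hold.

Now let $(x,z,w)$ be feasible for the LP relaxation, and let $S$ be a cut set for $\{i,j\}$. If $(p,q)\in E_{ij}$ and $p\notin S$, then $q\in S$. Constraints (6) and (5) give
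$$\sum_{p\in A_{ij}}w^{ij}_p\le x(S\cap A_{ij})+\sum_{q\in S\setminus A_{ij}}\ \sum_{p\in N_i\cap N_q}z^i_{pq}\le x(S).$$
Thus (7) implies (4), and $x\in R(G)$. In particular, every feasible binary $x$ represents a 3-club. □

## 6. The size of LP-equivalent formulations

Section 6.1 proves the upper bound in (2). In Section 6.2 we build a graph whose slack matrix contains many copies of a prescribed matrix $M_H$. In Section 6.3 we show that a term of a nonnegative factorization can serve only a small fraction of these copies. Section 6.4 derives the lower bound.

### 6.1. Upper bound

**Proposition 2.** $\sigma(n)\le\binom n2(\beta(n)+1)+2n$.

**Proof.** The cut sets for $\{i,j\}$ are the complements of the stable sets of the bipartite graph $H_{ij}=(V_{ij},E_{ij})$. Constraints (4) for this pair therefore say that
$$\max\Big\{\sum_{v\in V_{ij}}x_vy_v : y\in \mathrm{STAB}(H_{ij})\Big\}\le1-x_i-x_j+x(N_i\cap N_j)+x(V_{ij}).$$
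Write the maximum as a linear program with at most $\beta(n)$ inequalities. The condition holds exactly when the dual program has a solution whose value is at most the right-hand side. This requirement is linear in $x$ and the dual variables. It consists of equations, at most $\beta(n)$ sign constraints, and one further inequality. Adding (3) and the bounds on $x$ completes the system. □

### 6.2. A graph and a family of fractional solutions

Fix an integer $c\ge2$, put $\kappa=2c-1$, and take a prime $h>\kappa$. Let $\Gamma=\{1,\dots,\kappa\}\times\mathbb F_h$. There are $\rho=h^c$ polynomials of degree less than $c$ over $\mathbb F_h$. With each such polynomial $i$ associate
$$D_i=\{(\ell,i(\ell)):1\le\ell\le\kappa\}\subseteq\Gamma .$$
Two distinct sets of this form share at most $c-1$ elements. For $\xi\in\{-1,1\}^\Gamma$, write $\xi(i)=\sum_{\gamma\in D_i}\xi_\gamma$.

Let $1\le m\le\rho$. Let $H$ be a bipartite graph with sides $P,Q$ and at most $m$ nodes, and let $T$ be a set of $m$ further elements. The graph $G$ is built as follows.

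- It has two disjoint cliques $I$ and $J$, each indexed by the $\rho$ polynomials.
- It has nodes $a(v,\gamma)$ and $b(v,\gamma)$ for all $v\in P\cup Q\cup T$ and $\gamma\in\Gamma$.
- A node $i\in I$ is adjacent to every $a(v,\gamma)$ with $\gamma\in D_i$.
- A node $j\in J$ is adjacent to every $b(v,\gamma)$ with $\gamma\in D_j$.
- Nodes $a(u,\gamma)$ and $b(v,\delta)$ are adjacent if $u=v$, or if $u\in P$, $v\in Q$ and $(u,v)$ is an edge of $H$.

There are no other edges, and $G$ has at most $2\rho+4m\kappa h$ nodes. For $i\in I$ and $j\in J$, the distance is three and $N_i\cap N_j=\varnothing$. The set $E_{ij}$ consists of the edges between the $a$-nodes adjacent to $i$ and the $b$-nodes adjacent to $j$.

*The cut sets.* For a stable set $Z$ of $H$ and a set $W\subseteq T$, put $U=(Z\cap P)\cup(Q\setminus Z)\cup W$ and
$$S_{ij}(Z,W)=\{a(v,\gamma):v\notin U,\ \gamma\in D_i\}\cup\{b(v,\gamma):v\in U,\ \gamma\in D_j\}.$$
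This is a cut set, because no edge $(p,q)$ of $H$ has $p\in U$ and $q\notin U$.

Conversely, every cut set $S$ for $\{i,j\}$ contains one of these sets. To see this, let $U_0$ consist of those $v$ for which some $a(v,\gamma)$ with $\gamma\in D_i$ is missing from $S$. Obtain $U$ by adding to $U_0$ the neighbours in $H$ of $U_0\cap P$. For $v\in U$, the set $S$ contains all $b(v,\gamma)$ with $\gamma\in D_j$. For $v\notin U$, it contains all $a(v,\gamma)$ with $\gamma\in D_i$. Finally, $Z=(U\cap P)\cup(Q\setminus U)$ is stable, so $S\supseteq S_{ij}(Z,U\cap T)$.

*The solutions.* Choose an edge $e=(p,q)$ of $H$ with $p\in P$, sign vectors $\xi,\zeta\in\{-1,1\}^\Gamma$, and $t\in T$. Let $\eta=1/(6\kappa-2)$. Define $\bar x=\bar x(e,\xi,\zeta,t)$ on the $a$-nodes and $b$-nodes by the following table.

| $v$ | $\bar x_{a(v,\gamma)}$ | $\bar x_{b(v,\gamma)}$ |
|---|---|---|
| $p$ | $\eta(1+\xi_\gamma)$ | $\eta(1-\zeta_\gamma)$ |
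| $q$ | $\eta(1-\xi_\gamma)$ | $\eta(1+\zeta_\gamma)$ |
| $t$ | $\eta(1-\xi_\gamma)$ | $\eta(1-\zeta_\gamma)$ |
| any other | $0$ | $0$ |

For $i\in I$, set $\bar x_i=3/4$ if $|\xi(i)|=1$, and $\bar x_i=0$ otherwise. For $j\in J$, set $\bar x_j=3/4$ if $|\zeta(j)|=1$, and $\bar x_j=0$ otherwise.

**Proposition 3.** *Every point $\bar x(e,\xi,\zeta,t)$ belongs to $R(G)$. If $|\xi(i)|=|\zeta(j)|=1$, the slack of (4) for $S_{ij}(Z,W)$ at this point is $2\eta$ times the following entry.*

| $(\xi(i),\zeta(j))$ | $t\in W$ | $t\notin W$ |
|---|---|---|
| $(1,1)$ | $M_H(Z,e)$ | $M_H(Z,e)$ |
| $(-1,1)$ | $0$ | $1$ |
| $(1,-1)$ | $1$ | $0$ |
| $(-1,-1)$ | $1-M_H(Z,e)$ | $1-M_H(Z,e)$ |

**Proof.** Let $\chi$ be the indicator function of $U$. The contributions of $p$ and $q$ to $\bar x(S_{ij}(Z,W))/\eta$ are, respectively,
$$\kappa+\xi(i)-\chi(p)\big(\xi(i)+\zeta(j)\big)\quad\text{and}\quad \kappa-\xi(i)+\chi(q)\big(\xi(i)+\zeta(j)\big).$$
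The contribution of $t$ is $\kappa-\theta$, where $\theta=\zeta(j)$ if $t\in W$ and $\theta=\xi(i)$ otherwise. We have $\chi(q)-\chi(p)=M_H(Z,e)$ and $\bar x_i+\bar x_j-1=1/2=\eta(3\kappa-1)$. The slack is therefore
$$\eta\Big[\big(\xi(i)+\zeta(j)\big)M_H(Z,e)+1-\theta\Big],$$
which gives the table.

All entries are nonnegative, and every cut set contains some $S_{ij}(Z,W)$. Hence (4) holds whenever $i\in I$, $j\in J$ and $\bar x_i=\bar x_j=3/4$. The values of any other nonadjacent pair sum to at most one, since $I$ and $J$ are cliques and $2\eta\le1/4$. □

### 6.3. A term serves few copies

Call $(i,j,W)$ a *row label* and $(\xi,\zeta,t)$ a *column label*. A *cell* consists of one label of each kind. A cell is *open* if $\xi(i)=\zeta(j)=1$. It is *blocked* if
$$t\in W\text{ and }(\xi(i),\zeta(j))=(-1,1),\qquad\text{or}\qquad t\notin W\text{ and }(\xi(i),\zeta(j))=(1,-1).$$
As $Z$ and $e$ vary, the slacks in an open cell form the matrix $2\eta M_H$. Those in a blocked cell are all zero.

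In this subsection $i,j,W,\xi,\zeta,t$ are chosen uniformly and independently. Put
$$\lambda=\lceil 2\cdot4^\kappa\ln\rho\rceil,\qquad \Delta=(2\kappa)!\,\lambda^{2\kappa}.$$

**Lemma 1.** *Fix $\Delta$ pairs $(i_1,j_1),\dots,(i_\Delta,j_\Delta)$ of polynomials, with distinct first entries and distinct second entries, and fix $\tau\in\{-1,1\}^2$. The probability that $(\xi(i_s),\zeta(j_s))\ne\tau$ for every $s$ is at most $\rho^{-2}$.*

**Proof.** The sunflower lemma states that, among more than $u!(\lambda-1)^u$ distinct sets of size $u$, there are $\lambda$ sets whose pairwise intersections all equal one set, the core. Apply it to the unions of $D_{i_s}$ and $D_{j_s}$, taken in two disjoint copies of $\Gamma$. The core has at most $c-1$ elements in each copy.

Condition on the signs in the core. If the core has $g$ elements in one copy, each chosen set has $\kappa-g\ge g+1$ other elements in that copy. Since $\kappa$ is odd, their signs can be chosen to make the total either $1$ or $-1$. Each of the $\lambda$ sets thus gives the value $\tau$ with probability at least $4^{-\kappa}$. These events are conditionally independent, and $(1-4^{-\kappa})^\lambda\le\rho^{-2}$. □

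In particular, for $\Delta$ fixed distinct polynomials, the probability that $\xi$ takes the value $-1$ on none of them is at most $\rho^{-2}$. The same holds for $\zeta$.

**Proposition 4.** *Let $\mathcal R$ and $\mathcal C$ be sets of row labels and column labels such that $\mathcal R\times\mathcal C$ has no blocked cell. The probability that a random cell is open and belongs to $\mathcal R\times\mathcal C$ is at most $4\Delta^2/(\rho m)$.*

**Proof.** Let $F$ be the bipartite graph on $I\cup J$ formed by the pairs $(i,j)$ that occur in $\mathcal R$. For $t\in T$, let $F_t^+$ contain the pairs that occur with some $W\ni t$, and $F_t^-$ those that occur with some $W\not\ni t$. Then $F=F_t^+\cup F_t^-$. Put $F_t=F_t^+\cap F_t^-$.

Suppose first that $F$ has a matching with $2\Delta$ edges. For every $t$, one of $F_t^+$ and $F_t^-$ has a matching with $\Delta$ edges. A label $(\xi,\zeta,t)\in\mathcal C$ must avoid the corresponding blocked pattern on all of them. By Lemma 1, $\mathcal C$ has probability at most $\rho^{-2}$, which suffices.

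Otherwise, by König's theorem, fewer than $2\Delta$ nodes cover all edges of $F$. In particular, $|F|\le2\Delta\rho$. We divide the open cells of $\mathcal R\times\mathcal C$ into three classes.

(a) *Cells with $(i,j)\notin F_t$.* Fix $(i,j)\in F$, and let $u$ be the number of elements $t$ with $(i,j)\notin F_t$. All sets $W$ with $(i,j,W)\in\mathcal R$ agree on these $u$ elements. Given $(i,j)$, the class therefore has probability at most $2^{-u}u/m\le1/(2m)$. Its total probability is at most $|F|/(2m\rho^2)\le\Delta/(\rho m)$.

(b) *Cells with $(i,j)\in F_t$ in which $i$ or $j$ has degree at least $\Delta$ in $F_t$.* Condition on $i,j,t$, and suppose that $i$ has such a degree. An open cell has $\xi(i)=1$. Since $F_t\subseteq F_t^-$ and no cell of $\mathcal R\times\mathcal C$ is blocked, $\zeta(j')\ne-1$ for every neighbour $j'$ of $i$ in $F_t$. This has probability at most $\rho^{-2}$. The case of $j$ is symmetric, using $F_t\subseteq F_t^+$.

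(c) *The remaining cells.* For fixed $t$, their pairs form a subgraph of $F$ in which all degrees are less than $\Delta$. This subgraph has at most $2\Delta^2$ edges, so the class has probability at most $2\Delta^2/\rho^2$.

Since $m\le\rho$, the three bounds sum to at most $4\Delta^2/(\rho m)$. □

### 6.4. Lower bound

**Proposition 5.** *For every $\varepsilon>0$ and all sufficiently large $n$, $\sigma(n)\ge n^{2-\varepsilon}\beta(n)$.*

**Proof.** Form the matrix of slacks of the constraints for the sets $S_{ij}(Z,W)$ at the points $\bar x(e,\xi,\zeta,t)$. By Proposition 3 and (Y1), it is a sum of at most $\mathrm{xc}(R(G))+1$ nonnegative rank-one terms.

For term $s$, let $\mathcal R_s$ be the set of labels of its nonzero rows, and $\mathcal C_s$ the set of labels of its nonzero columns. The term has a positive entry in every cell of $\mathcal R_s\times\mathcal C_s$ and vanishes in all other cells. Hence $\mathcal R_s\times\mathcal C_s$ has no blocked cell.

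Restricting the factorization to an open cell gives a factorization of $2\eta M_H$. Every open cell therefore lies in at least $\mathrm{rk}_+(M_H)$ of the sets $\mathcal R_s\times\mathcal C_s$. A random cell is open with probability at least $4^{-\kappa}$. Taking expectations and applying Proposition 4, we obtain
$$\mathrm{xc}(R(G))+1\ \ge\ \frac{\rho\, m}{4^{\kappa+1}\Delta^2}\ \mathrm{rk}_+(M_H). \tag{8}$$

It remains to choose the parameters. Fix an integer $c\ge2$ with $3/c<\varepsilon$. The implied constants below depend on $c$. By Bertrand's postulate, for large $n$ there is a prime $h>\kappa$ with $\rho=h^c\le n/4$ and $\rho=\Theta(n)$. Put
$$m=\lfloor\rho/(2\kappa h)\rfloor=\Theta(n^{1-1/c}).$$
Then $G$ has at most $4\rho\le n$ nodes. Add isolated nodes, with value zero in every $\bar x$, to reach exactly $n$. This does not affect Proposition 3 or (8).

Choose $H$ attaining $\beta(m)$. Since $\beta(m)/m\to\infty$ (Aprile et al., 2017, or Proposition 6 below), (1) gives $\mathrm{rk}_+(M_H)\ge\beta(m)/2$ for large $n$.

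Finally, we compare $\beta(m)$ with $\beta(n)$. Split each side of a bipartite graph with at most $n$ nodes into $O(n/m)$ classes of at most $m/2$ nodes. A vector lies in its stable set polytope exactly when, for every choice of one class from each side, its restriction lies in the stable set polytope of the induced subgraph. Thus $\beta(n)=O((n/m)^2\beta(m))$.

Substitution in (8) gives $\sigma(n)+1=\Omega(n^{2-3/c}\beta(n)/\Delta^2)$. The result follows because $\Delta=O((\log n)^{2\kappa})$. □

## 7. The cost of a single pair

Let $H$ be the incidence graph of a projective plane of prime order $d$. It has $\nu=d^2+d+1$ points and $\nu$ lines. Its edges are the *flags* $(a,b)$, where the point $a$ lies on the line $b$.

We test a factorization of $M_H$ on one stable set for each point. A term used by two of these sets must be concentrated on one line and a few further points. Linear independence then shows that many terms are needed.

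**Proposition 6.** $\beta(n)=\Omega(n^{3/2}/\log^2n)$.

**Proof.** Let $r=\mathrm{rk}_+(M_H)\le\nu(d+1)$, and write
$$M_H(Z,\cdot)=\sum_{s=1}^r f_s(Z)\,g_s,$$
where $f_s\ge0$ and each $g_s$ is a nonnegative vector indexed by flags. Put $L=\lceil\log_2(2r)\rceil$. Let $P_s$ be the set of points that occur in the support of $g_s$. For a point $a$, let $\Lambda_s(a)$ be the set of lines joining $a$ to the points of $P_s\setminus\{a\}$.

*The test sets.* For each point $a$, choose a set $Y_a$ of at least $(d+1)/2$ lines through $a$ that contains no set $\Lambda_s(a)$ of size greater than $L$. A uniformly random set of lines through $a$ has both properties with probability at least $1/2-r2^{-L-1}>0$.

Let $Z_a$ consist of the lines of $Y_a$ and the points on none of them. This set is stable. Call term $s$ *active at $a$* if $f_s(Z_a)>0$. In that case $g_s$ vanishes on every flag that meets $Z_a$. It follows that $\Lambda_s(a)\subseteq Y_a$, and so
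$$|\Lambda_s(a)|\le L. \tag{9}$$

*The shared terms.* Call a term *shared* if it is active at two or more points. For such a term, fix two of these points, $a$ and $a^*$, and let $\ell_s$ be the line through them. Every point of $P_s$ outside $\ell_s$ is the intersection of a line of $\Lambda_s(a)$ with a different line of $\Lambda_s(a^*)$. There are thus at most $L^2$ such points.

Call the term *long* if $\ell_s$ contains more than $L$ points of $P_s$. By (9), a long term can be active only at points of $\ell_s$.

For a vector $g$, let $g|_a$ denote its restriction to the flags whose point is $a$. We split every shared term into parts. A long term has a *line part* $g_s'$, its restriction to the flags whose point lies on $\ell_s$, and *point parts* $g_s|_a$ for $a\in P_s\setminus\ell_s$. Any other shared term consists of the point parts $g_s|_a$ for $a\in P_s$. In both cases there are at most $L^2+L$ point parts.

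For each point $a$, let $\mathcal A_a$ be the linear span of the point parts at $a$ and the all-ones vector on the flags at $a$. For each line $b$, let $\chi_b$ be the indicator vector of the flags whose line is $b$. Let $\mathcal B_b$ be the span of $\chi_b$ and the line parts $g'_s$ with $\ell_s=b$. Then
$$\sum_a\dim\mathcal A_a+\sum_b\dim\mathcal B_b\le2\nu+r(L^2+L+1). \tag{10}$$

*The good flags.* Call a flag $(a,b)$ *good* if $b\in Y_a$ and $b\notin\Lambda_s(a)$ for every term $s$ that is active at $a$ and nowhere else. By (9), at least $\nu(d+1)/2-rL$ flags are good. For a good flag, define
$$u_{ab}=\chi_b+\sum_{s\text{ long},\ \ell_s=b}f_s(Z_a)\,g'_s\ \in\mathcal B_b .$$
This vector has two properties.

(i) *On the flags $(a,b')$ with $b'\in Y_a$, it equals $1$ if $b'=b$ and $0$ otherwise.* Indeed, all terms active at $a$ vanish on these flags.

(ii) *For every point $a'\ne a$ of $b$, we have $u_{ab}|_{a'}\in\mathcal A_{a'}$.* Here $a'\notin Z_a$, and $b$ is the only line of $Y_a$ through $a'$. Hence $(M_H(Z_a,\cdot)+\chi_b)|_{a'}$ is the all-ones vector. Terms active only at $a$ vanish at $a'$, because $(a,b)$ is good. If the line part of a term active at $a$ is nonzero at $a'$, then $\ell_s$ contains both $a$ and $a'$, so $\ell_s=b$. Thus $u_{ab}|_{a'}$ is the all-ones vector minus a combination of point parts at $a'$.

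*The count.* Fix $a$, and consider the good flags $(a,b)$ with $u_{ab}|_a\in\mathcal A_a$. By (i), their vectors $u_{ab}|_a$ are linearly independent. There are at most $\dim\mathcal A_a$ such flags.

Now fix $b$, and consider the good flags $(a,b)$ with $u_{ab}|_a\notin\mathcal A_a$. Their vectors $u_{ab}$ are linearly independent. To check this, restrict a vanishing linear combination to the flags at one of these points $a$. By (ii), all other summands lie in $\mathcal A_a$, so the coefficient of $u_{ab}$ is zero. There are at most $\dim\mathcal B_b$ such flags.

Every good flag is of one of these two kinds. By (10),
$$\frac{\nu(d+1)}2-rL\le2\nu+r(L^2+L+1),\qquad\text{that is,}\qquad r\ge\frac{\nu(d-3)}{2(L+1)^2}.$$
Choose a prime $d=\Theta(\sqrt n)$ with $2\nu\le n$. Then $L=O(\log n)$, and (1) completes the proof. □

Propositions 1, 5 and 6 together give the separation.

**Proposition 7.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a graph with $n$ nodes on which every formulation LP-equivalent to [F_S] has at least $n^{7/2-\varepsilon}$ inequalities. On the same graph, [F_T] dominates [F_S] and has $O(n^3)$ inequalities.*

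For $\varepsilon<1/2$ and large $n$, the domination on this graph is necessarily strict.

## 8. Conclusions

The worst-case size of a formulation LP-equivalent to [F_S] is $n^{2+o(1)}\beta(n)$. Combining our results with the upper bound of Aprile et al. (2017) gives
$$n^{7/2-o(1)}\le\sigma(n)\le O(n^4/\log n).$$
The exponent four of [F_EC] can thus be lowered by at most one half while preserving equivalence. By (2), it can be lowered at all if and only if $\beta(n)=O(n^{2-\delta})$ for some $\delta>0$. We have not decided this question, nor have we shown that cubic size is optimal for domination.

The lower bound concerns equality of the projected feasible sets, and not merely equality of the optimal values for the cardinality objective. The saving achieved by [F_T] is in variables and constraints, since its matrix can still have order $n^4$ nonzero entries. Its computational behaviour remains to be tested.

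## Appendix A. [F_ER] is not LP-equivalent to [F_S]

For $k=3$, the LP relaxation of [F_ER] has nonnegative variables $v^{(2)}_{ab}$ and $v^{(3)}_{ab}$ for pairs of nodes. Besides $0\le x\le1$, it requires $x_a+x_b\le1+v^{(2)}_{ab}+v^{(3)}_{ab}$ for nonadjacent $a,b$. It also requires, for both orders of each pair,
$$\frac{x(N_a\cap N_b)}n+x_a+x_b-2\ \le\ v^{(2)}_{ab}\ \le\ \min\{x_a,\ x(N_a\cap N_b)\},$$
$$\frac1n\sum_{u\in N_a}v^{(2)}_{ub}+x_a-1\ \le\ v^{(3)}_{ab}\ \le\ \min\Big\{x_a,\sum_{u\in N_a\setminus N_b}v^{(2)}_{ub}\Big\}.$$
Its size is $O(n^2)$, so Proposition 7 rules out the LP-equivalence from which Proposition 6 of Almeida and Carvalho (2014) is derived. The equivalence already fails on eight nodes.

Join $i$ to $p_1,p_2,p_3$ and $j$ to $q_1,q_2,q_3$, and add the edges $(p_1,q_1)$, $(p_1,q_2)$, $(p_2,q_3)$ and $(p_3,q_3)$. Set $x_i=x_j=3/4$, and give the other six nodes the value $1/6$. Set $v^{(2)}_{p_sj}=v^{(2)}_{q_si}=1/6$ for $s=1,2,3$, set $v^{(3)}_{ij}=1/2$, and let all other $v$ variables be zero.

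The displayed upper bounds hold. The displayed lower bounds are negative, since all degrees are at most three. The constraint for $\{i,j\}$ holds with equality, and the values of any other pair of nodes sum to less than one. The point is therefore feasible for the LP relaxation of [F_ER].

However, $\{p_1,q_3\}$ is a cut set for $\{i,j\}$, and (4) would require $3/2\le4/3$. This cut set has nodes on both sides, whereas the flow argument in Appendix B of that paper accounts only for cuts between consecutive layers. The equivalence of [F_EC] and [F_S] is not affected.

## References

Almeida, M. T., & Carvalho, F. D. (2012). Integer models and upper bounds for the 3-club problem. *Networks, 60*, 155–166.

Almeida, M. T., & Carvalho, F. D. (2014). An analytical comparison of the LP relaxations of integer models for the k-club problem. *European Journal of Operational Research, 232*, 489–498.

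Aprile, M., Faenza, Y., Fiorini, S., Huynh, T., & Macchia, M. (2017). Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741.

Bourjolly, J.-M., Laporte, G., & Pesant, G. (2002). An exact algorithm for the maximum k-club problem in an undirected graph. *European Journal of Operational Research, 138*, 21–28.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society, 35*, 85–90.

Liu, M. (2026). Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631.

Martin, R. K. (1991). Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters, 10*, 119–128.

Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences, 49*, 149–167.

Pelleriti, N., & Pokutta, S. (2026). A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.

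Salemi, H., & Buchanan, A. (2020). Parsimonious formulations for low-diameter clusters. *Mathematical Programming Computation, 12*, 493–528.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
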